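\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\Fb}{\overline{F}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\centerline{\textsc{\large Sharp mixing rates for convergence of entropy of maxima}}
\centerline{\textsc{\large of stationary sequences with regular marginals}}
\vspace{0.4in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} If a stationary sequence has extremal index $\theta\in(0,1]$ and its marginal law is attracted to a max stable law $G$, then its normalized maxima converge weakly to $G^\theta$. Convergence of the entropy and of the relative entropy has been studied for independent observations. Here independence is replaced by strong mixing. The marginal density $f$ is assumed regular: it satisfies a von Mises condition, has finite entropy, and either is nonincreasing or has $\int(f^{1-\delta}+f^{1+\delta})<\infty$ for some $\delta\in(0,1)$. If the mixing coefficients are $o(1/\log n)$, the entropy of the normalized maximum equals that of $G^\theta$ minus an explicit nonnegative defect, up to $o(1)$. The upper limit of the defect is at most $\log(1/\theta)$, so the entropies converge when $\theta=1$. The bound and the mixing rate are best possible for every regular marginal. For the relative entropy we find a necessary and sufficient condition on the mixing rate, within a class of rates which contains the polynomial ones. For $\theta=1$ the convergence results extend to the $k$-th extremes.

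\vspace{0.15in}\noindent{\bf Keywords:} Shannon entropy, Relative entropy, Max stable laws, Strong mixing, Extremal index, Extreme order statistics.

\vspace{0.15in}\noindent{\bf MSC 2020 classification:} 60G70, 60G10, 94A17.

\section{Introduction, Definitions and Preliminary Lemmata}

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of random variables (rvs) with marginal distribution function (df) $F$ and probability density function (pdf) $f$, and let $M_n=X_1\vee\ldots\vee X_n$. We write $F\in\D(G)$ if
\begin{equation}\label{doa}
\lim_{n\to\infty}F^n(a_nx+b_n)=G(x),\qquad x\in\mathbb R,
\end{equation}
for some $a_n>0$ and $b_n\in\mathbb R$, where $G$ is one of the max stable laws
\[
\begin{array}{lll}
\text{Fr\'echet:}&\Phi_\beta(x)=\exp(-x^{-\beta}),&x>0,\\
\text{Weibull:}&\Psi_\beta(x)=\exp(-|x|^{\beta}),&x<0,\\
\text{Gumbel:}&\Lambda(x)=\exp(-e^{-x}),&x\in\mathbb R,
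\end{array}
\]
with $\beta>0$. Let $l(F)$ and $r(F)$ be the left and right endpoints of $F$, and let $\Fb=1-F$. As usual we take $b_n=0$ for $\Phi_\beta$ and $b_n=r(F)$ for $\Psi_\beta$. Put $\tau=-\log G\in[0,\infty]$. On the interval $\{0<G<1\}$,
\begin{equation}\label{tau}
|\tau'|=c_G\,\tau^{1+\xi},
\end{equation}
where $(c_G,\xi)$ is $(\beta,1/\beta)$, $(\beta,-1/\beta)$ and $(1,0)$ in the three cases.

The sequence has extremal index $\theta\in(0,1]$ if
\begin{equation}\label{ei}
\lim_{n\to\infty}P(M_n\le a_nx+b_n)=G^\theta(x),\qquad x\in\mathbb R.
\end{equation}
It is strongly mixing if
\[
\alpha(n)=\sup\{|P(B\cap B')-P(B)P(B')|:B\in\sigma(X_i,i\le0),\ B'\in\sigma(X_i,i\ge n)\}\to0 .
\]
We denote by $\Sq(F,\theta)$ the class of strongly mixing stationary sequences with marginal $F$ and extremal index $\theta$. Independent and identically distributed (iid) sequences belong to $\Sq(F,1)$. For the theory of (\ref{ei}) see Loynes (1965), Leadbetter (1983) and O'Brien (1987). We write $g_n$, $g$ and $g_\theta$ for the pdfs of $(M_n-b_n)/a_n$, $G$ and $G^\theta$. For fixed $k$, the $k$-th largest of $X_1,\dots,X_n$ is $X_{n-k+1:n}$, and $g_{k:n}$ is the pdf of $(X_{n-k+1:n}-b_n)/a_n$.

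Barron (1986) proved the central limit theorem in relative entropy. For iid maxima, convergence of densities under von Mises conditions is due to de Haan and Resnick (1982) and Sweeting (1985). The main theorem of Ravi and Saeb (2014) states that the entropy of $g_n$ tends to that of $g$, and the relative entropy to zero, if the observations are iid and $f$ is nonincreasing, with $l(F)>0$ in the Fr\'echet case. Saeb (2023, 2024) returned to maxima and $k$-th extremes under the assumption that $f$ has finite entropy. Johnson (2024) obtained convergence to the Gumbel law in relative entropy, under conditions on the von Mises representation, by means of a score function adapted to maxima. All these papers use independence, which gives a formula for $g_n$. We know of no such theorem for dependent observations.

In this article we extend the convergence theorem of Ravi and Saeb to $\Sq(F,\theta)$, for the regular marginals of Definition \ref{regular}. Dependence creates two obstructions which weak convergence does not detect. First, the maxima of clusters of large values may be spread unevenly on a fine scale. This lowers the entropy, by at most $\log(1/\theta)$. Second, there may be rare long stretches without any large value. We determine the mixing rates which make these harmless, and they are different for the entropy and the relative entropy. Monotonicity in $n$, which Ravi and Saeb also discuss, is not considered here.

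\subsection{Some definitions and preliminary results}
The entropy of a pdf $p$ is $H(p)=-\int p\log p$, and its relative entropy with respect to a pdf $\tilde p$ is $D(p\|\tilde p)=\int p\log(p/\tilde p)$. The letters $C$ and $c$ denote positive constants which do not depend on $n$ or on the variable $w$ below.

\begin{defn}\label{regular}
A df $F\in\D(G)$ is \emph{regular} if its pdf $f$ is positive near $r(F)$ and satisfies the von Mises condition for $G$ (see Appendix \ref{app}), $\int f|\log f|<\infty$, and at least one of the following holds:
\begin{itemize}
\item[(R1)] $f$ is nonincreasing on $(l(F),r(F))$;
\item[(R2)] $\int(f^{1-\delta}+f^{1+\delta})<\infty$ for some $\delta\in(0,1)$.
\end{itemize}
\end{defn}

\begin{rem}
Under (R1) the von Mises condition is automatic, by Theorem \ref{A1}. So the dfs of Ravi and Saeb (2014) are regular whenever their entropy is finite. Some such integrability is needed even in the iid case. If $F(x)=1/\log\log(1/(x-l(F)))$ near $l(F)$, then $f$ decreases there, but $\int F^{n-1}f\log^+f=\infty$ and hence $H(g_n)=-\infty$ for all $n$.
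\end{rem}

From now on $F$ is regular. Let $F^{\leftarrow}$ be its quantile function, $Q(s)=F^{\leftarrow}(1-s)$ and $J(s)=f(Q(s))$. The rvs $U_i=\Fb(X_i)$ are uniform on $(0,1)$, and $X_i=Q(U_i)$ almost surely. Let $W_{k:n}$ be the $k$-th smallest of $nU_1,\dots,nU_n$, and let $W_n=W_{1:n}$. As $n\Fb(a_nx+b_n)\to\tau(x)$, condition (\ref{ei}) says that $P(W_n>w)\to e^{-\theta w}$ for $w>0$. For $0<w<n$ put
\[
\psi_n(w)=\frac{Q(w/n)-b_n}{a_n},\qquad \varphi_n(w)=\tau(\psi_n(w)),\qquad u_n(w)=\log\big(na_nJ(w/n)\big).
\]
The function $\varphi_n$ is nondecreasing. The next lemma replaces the explicit formula for $g_n$. For iid maxima, (\ref{split}) is the decomposition used by Ravi and Saeb.

\begin{lem}\label{L1}
The rv $W_{k:n}$ has a pdf $q_{k:n}\le1$ which vanishes outside $(0,n)$, and
\begin{gather}
g_{k:n}(x)=na_nf(a_nx+b_n)\,q_{k:n}\big(n\Fb(a_nx+b_n)\big),\label{dens}\\
H(g_{k:n})=H(q_{k:n})-E\,u_n(W_{k:n}),\label{split}
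\end{gather}
all terms in (\ref{split}) being finite.
\end{lem}

\begin{proof}
For a Borel set $B\subset(0,n)$ with Lebesgue measure $|B|$, we have $P(W_{k:n}\in B)\le\sum_{i\le n}P(nU_i\in B)=|B|$. This gives $q_{k:n}$. The substitution $w=n\Fb(a_nx+b_n)$ gives (\ref{dens}), and taking logarithms gives (\ref{split}). Finally, $q_{k:n}\log q_{k:n}$ is bounded, and $E|\log f(X_{n-k+1:n})|\le n\int f|\log f|$.
\end{proof}

We write $q_n=q_{1:n}$. The use of regular variation of $J$ in the next lemma follows Sweeting (1985).

\begin{lem}\label{L2}
Locally uniformly on $(0,\infty)$, $\varphi_n(w)\to w$ and $u_n(w)\to u(w):=\log(c_Gw^{1+\xi})$. Also $a_n=n^{\xi+o(1)}$. There is $s_0\in(0,1)$ such that $\log J$ is locally bounded on $(0,s_0]$ and, for large $n$ and $0<w\le s_0n$,
\begin{equation}\label{potter}
|u_n(w)|\le C(1+|\log w|),\qquad|\log\varphi_n(w)|\le C(w^{1/4}+w^{-1/4}).
\end{equation}
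\end{lem}

\begin{proof}
Inverting the convergence of monotone functions $n\Fb(a_nx+b_n)\to\tau(x)$ gives $\psi_n\to\tau^{-1}$ locally uniformly. By Theorem \ref{A2}, $na_nf(a_nx+b_n)\to|\tau'(x)|$ locally uniformly on $\{0<G<1\}$. Together with (\ref{tau}), these give the two limits.

Taking $n=\lfloor1/s\rfloor$ in the limit for $u_n$, we get $J(ts)/J(s)\to t^{1+\xi}$ as $s\downarrow0$. So $J$ is regularly varying, and $na_nJ(1/n)\to c_G$ gives $a_n=n^{\xi+o(1)}$. For small $s_0$, Theorem \ref{A3} gives the local boundedness of $\log J$ and
\[
|u_n(w)-(1+\xi)\log w|\le C+\tfrac14|\log w|,\qquad0<w\le s_0n .
\]
This proves the first bound. If $G=\Lambda$, then $\xi=0$, $\log\varphi_n=-\psi_n$, and $\psi_n(1)-\psi_n(w)=\int_1^we^{-u_n(v)}dv$ because $f>0$ near $r(F)$. The second bound follows by integration. In the other two cases $\varphi_n(w)/\varphi_n(1)=h(w/n)/h(1/n)$, with $h=Q^{-\beta}$ or $h=(r(F)-Q)^\beta$. Since $\varphi_n(w)\to w$ locally uniformly, $h$ is regularly varying. After decreasing $s_0$, Theorem \ref{A3} gives $|\log\varphi_n(w)|\le C(1+|\log w|)$.
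\end{proof}

\begin{defn}\label{defect}
For a sequence in $\Sq(F,\theta)$, let $d_n=\lceil\sqrt n\rceil$. Fix any integers $m_n\to\infty$ with $m_n=o(\sqrt n)$ and $2^{m_n}\alpha(d_n)\to0$, and let $r_n=\lfloor n/m_n\rfloor-d_n$. For large $n$, the \emph{local extremal index} and the \emph{defect} are
\[
\vartheta_n(w)=q_{r_n}(r_nw/n),\qquad
\Delta_n=\int_0^\infty\theta e^{-\theta w}\,\Upsilon\big(\vartheta_n(w)/\theta\big)\,dw,
\]
where $\Upsilon(y)=y\log y-y+1\ge0$.
\end{defn}

By (\ref{dens}), $\vartheta_n(w)\in[0,1]$ is the ratio of the pdf of $M_{r_n}$ to $r_nf$ at the level $Q(w/n)$. It is the chance that an observation at this level is the first maximum of its block.

\begin{defn}
A \emph{rate} is a nonincreasing function $A:(0,\infty)\to(0,1]$ such that $A(t)\to0$ as $t\to\infty$ and $A(3t)\ge A(t)^{3/2}$ for all large $t$. A sequence \emph{mixes at rate} $A$ if $\alpha(n)=O(A(cn))$ for some $c>0$.
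\end{defn}

Examples are $\min(1,t^{-\kappa})$ with $\kappa>0$, and $\exp(-t^{1/3})$. Since $3/2<\sqrt3$, every rate satisfies
\begin{equation}\label{growth}
\log(1/A(t))=o(\sqrt t).
\end{equation}
Finally, put
\[
R_n(\varepsilon)=\int_0^\varepsilon\tau\Big(\frac{F^{\leftarrow}(s)-b_n}{a_n}\Big)ds\in[0,\infty],\qquad0\le\varepsilon\le1 .
\]
The integrand is nonincreasing. Hence, for any event $B$ and any $K\ge1$,
\begin{equation}\label{HL}
E\Big[\tau\Big(\frac{X_i-b_n}{a_n}\Big);B\Big]\le R_n(P(B)),\qquad R_n(\min(1,K\varepsilon))\le KR_n(\varepsilon).
\end{equation}
The idea of integrating a quantile function up to a mixing coefficient comes from the theory of sums; see Rio (1993) and Doukhan, Massart and Rio (1994).

Section 2 states the results and Section 3 proves them. The known theorems that we use are collected in Appendix \ref{app}.

\section{Main Results}

We begin with the four marginals which Ravi and Saeb (2014) use as examples. The general theorems follow, and the $k$-th extremes come last.

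\begin{thm}\label{T1}
Let $F$ be one of the dfs below and let $\kappa>0$. Every sequence in $\Sq(F,1)$ with $\alpha(n)=O(n^{-\kappa})$ satisfies $H(g_n)\to H(g)$. All such sequences satisfy $D(g_n\|g)\to0$ if and only if
\begin{enumerate}
\item[(a)] $\kappa>1$, for the Pareto df $1-x^{-\beta}$, $x\ge1$, with $a_n=n^{1/\beta}$, $b_n=0$;
\item[(b)] $\kappa>1$, for the uniform df on $(0,1)$, with $a_n=1/n$, $b_n=1$;
\item[(c)] $\kappa>1$, for the standard exponential df, with $a_n=1$, $b_n=\log n$;
\item[(d)] $\kappa\ge4+2\sqrt3$, for the standard normal df, with $a_n=(2\log n)^{-1/2}$ and $b_n=a_n^{-1}-\frac12a_n\log(4\pi\log n)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T2}
Let $F\in\D(G)$ be regular, $0<\theta\le1$ and $(X_i)\in\Sq(F,\theta)$.
\begin{enumerate}
\item[(a)] We have $\Delta_n\ge0$ and $\limsup_n\Delta_n\le\log(1/\theta)$. Further, $\Delta_n\to0$ if and only if $g_n\to g_\theta$ in $L^1$.
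\item[(b)] If $\alpha(n)\log n\to0$, then
\[
H(g_n)=H(g_\theta)-\Delta_n+o(1).
\]
In this case $H(g_n)\to H(g_\theta)$ if and only if $\Delta_n\to0$, which always holds when $\theta=1$.
\end{enumerate}
\end{thm}

Neither the mixing condition nor the constant $\log(1/\theta)$ can be improved, for any regular marginal.

\begin{thm}\label{T3}
Let $F\in\D(G)$ be regular.
\begin{enumerate}
\item[(a)] Let $(A_n)$ be nonincreasing with $\limsup_nA_n\log n>0$. There is a sequence in $\Sq(F,1)$ with $\alpha(n)\le A_n$ for all $n\ge1$ and $H(g_n)\not\to H(g)$.
\item[(b)] Let $0<\theta<1$ and $0\le\Delta\le\log(1/\theta)$. There is a sequence in $\Sq(F,\theta)$ with $\alpha(n)\le(1-\theta)^n$ and $\Delta_n\to\Delta$, so that $H(g_n)\to H(g_\theta)-\Delta$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T4}
Let $F\in\D(G)$ be regular and let $A$ be a rate. The following are equivalent.
\begin{enumerate}
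\item[(i)] $A(n)\log n\to0$, and $R_n(A(cn))\to0$ for every $c>0$.
\item[(ii)] For every $\theta\in(0,1]$, every sequence in $\Sq(F,\theta)$ which mixes at rate $A$ satisfies $D(g_n\|g_\theta)=\Delta_n+o(1)$.
\item[(iii)] Every sequence in $\Sq(F,1)$ which mixes at rate $A$ satisfies $D(g_n\|g)\to0$.
\end{enumerate}
If $l(F)>-\infty$, with $l(F)>0$ when $G=\Phi_\beta$, then these statements hold for $A(t)=\exp(-t^{1/3})$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item Condition (R1) forces $l(F)>-\infty$. So for marginals of finite entropy, both limits in Theorem 2.2 of Ravi and Saeb (2014) remain true for every stationary sequence with $\theta=1$ and $\alpha(n)=O(\exp(-n^{1/3}))$. Their setting is $\alpha(n)\equiv0$.
\item When $\theta<1$, the condition $\Delta_n\to0$ can be checked on finite dimensional laws, by a local form of the formula of O'Brien (1987). Let
\[
P_j(x)=P(X_i<x\text{ for }-j\le i<0,\ X_i\le x\text{ for }0<i\le j\mid X_0=x).
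\]
If $\inf_j\limsup_{x\uparrow r(F)}P_j(x)\le\theta$, then $\Delta_n\to0$. Indeed, splitting according to the first index at which $M_{r_n}$ is attained gives $\vartheta_n(w)\le P_j(Q(w/n))+2j/r_n$ almost everywhere. Thus $\int_0^T(\vartheta_n-\theta)^+\to0$ for each $T$, and (\ref{weak}) below gives $\int_0^T|\vartheta_n-\theta|\to0$.
\end{enumerate}
\end{rem}

Two lemmata carry the proofs. The first describes the pdf of $W_{k:n}$ and the second bounds its tail. They are stated so as to cover the $k$-th extremes too. Put
\[
\rho(w)=\frac{\theta^kw^{k-1}e^{-\theta w}}{(k-1)!},\qquad\rho_n(w)=\frac{\vartheta_n(w)}{\theta}\,\rho(w),\qquad w>0 .
\]

\begin{lem}\label{L3}
Let $(X_i)\in\Sq(F,\theta)$. Then
\begin{equation}\label{weak}
\int_0^\infty\vartheta_nh\to\theta\int_0^\infty h\qquad\text{for every }h\in L^1(0,\infty).
\end{equation}
If $k=1$ or $\theta=1$, then $\|q_{k:n}-\rho_n\|_1\to0$.
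\end{lem}

\begin{lem}\label{L4}
Let $(X_i)\in\Sq(F,\theta)$ mix at rate $A$, and fix $k$. There are $C\ge1$ and $c>0$ such that
\[
P(W_{k:n}>w)\le C\big(e^{-c\sqrt w}+A(cn)\big),\qquad w\ge0,\ n\ge k .
\]
\end{lem}

\begin{thm}\label{T5}
Let $F\in\D(G)$ be regular and $(X_i)\in\Sq(F,1)$. Fix $k\ge1$ and let $g^{(k)}=g\tau^{k-1}/(k-1)!$ on $\{0<G<1\}$, and $g^{(k)}=0$ elsewhere. Then
\begin{enumerate}
\item[(a)] $g_{k:n}\to g^{(k)}$ in $L^1$;
\item[(b)] $H(g_{k:n})\to H(g^{(k)})$ if $\alpha(n)\log n\to0$;
\item[(c)] $D(g_{k:n}\|g^{(k)})\to0$ if the sequence mixes at a rate which satisfies (i) of Theorem \ref{T4}.
\end{enumerate}
\end{thm}

\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
We apply Theorems \ref{T2} and \ref{T4}, which are proved below. The first three dfs satisfy (R1) and the normal df satisfies (R2), and all four are regular. So the entropies converge. By Theorem \ref{T4} with $A(t)=\min(1,t^{-\kappa})$, and by (\ref{HL}), it remains to decide when $R_n(n^{-\kappa})\to0$.

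In (a), (b) and (c), $\tau((x-b_n)/a_n)=n\Fb(x)$ on the support of $F$. So $R_n(\varepsilon)=n(\varepsilon-\varepsilon^2/2)$, and the condition is $\kappa>1$.

In (d), let $\lambda=\sqrt{2\log n}$ and define $z$ by $F(-z)=n^{-\kappa}$. The usual expansion of normal quantiles gives
\[
\lambda b_n=2\log n-\tfrac12\log\log n+O(1),\qquad
\lambda z=2\sqrt\kappa\log n-\frac{\log\log n}{2\sqrt\kappa}+O(1).
\]
For $\kappa>1$ we have $z-\lambda\asymp z\to\infty$, and Mills' ratio gives $F(\lambda-z)\asymp F(-z)e^{\lambda z-\lambda^2/2}$. Hence
\[
R_n(n^{-\kappa})=e^{\lambda b_n+\lambda^2/2}F(\lambda-z)\asymp n^{3-(\sqrt\kappa-1)^2}(\log n)^{-\frac12-\frac1{2\sqrt\kappa}} .
\]
This tends to zero exactly when $\sqrt\kappa\ge1+\sqrt3$. The values $\kappa\le1$ are excluded because $R_n$ is nondecreasing.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L3}}]
We use the blocking method of Loynes (1965), with Borel sets in place of half lines. Write $m,r,d$ for $m_n,r_n,d_n$. For $1\le j\le m$, block $j$ consists of the indices $(j-1)(r+d)+1,\dots,(j-1)(r+d)+r$. Let $V_j$ be the minimum of $nU_i$ over block $j$. Its pdf is $(r/n)\vartheta_n$. By induction on the number of blocks, for all Borel sets $B_j$,
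\begin{equation}\label{indep}
\Big|P(V_j\in B_j,\ 1\le j\le m)-\prod_{j=1}^mP(V_1\in B_j)\Big|\le m\alpha(d).
\end{equation}
Only $n-mr=o(n)$ indices in $[1,n]$ lie outside the blocks. For fixed $T$, the probability that one of them has $nU_i\le T$ is at most $T(n-mr)/n\to0$. So (\ref{indep}) and (\ref{ei}) give $P(V_1>w)^m\to e^{-\theta w}$, that is,
\begin{equation}\label{mass}
mP(V_1\le w)=\frac{mr}{n}\int_0^w\vartheta_n\to\theta w,\qquad w>0 .
\end{equation}
Since $mr/n\to1$ and $0\le\vartheta_n\le1$, approximation of $h$ by step functions gives (\ref{weak}).

Fix $T$. Let $\Omega_n$ be the event that no index in $[1,n]$ outside the blocks has $nU_i\le T$ and, if $k\ge2$, that no block has two such indices. We claim that $P(\Omega_n)\to1$. Only the case $k\ge2$, where $\theta=1$, needs an argument. If $N$ counts these indices in the first block, then by (\ref{mass})
\[
mP(N\ge2)\le mEN-mP(N\ge1)=Tmr/n-mP(V_1\le T)\to0 .
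\]

Let $B\subset(a,b]\subset(0,T]$ be a Borel set. Consider the events in which one specified $V_j$ lies in $B$, $k-1$ other specified ones are at most $a$, and the rest exceed $b$. There are $m\binom{m-1}{k-1}\le m^k$ of these events. They are disjoint, and on $\Omega_n$ each implies $W_{k:n}\in B$. By (\ref{indep}) and (\ref{mass}),
\begin{align*}
\int_Bq_{k:n}&\ge m\binom{m-1}{k-1}P(V_1\in B)P(V_1\le a)^{k-1}P(V_1>b)^{m-k}-m^{k+1}\alpha(d)-P(\Omega_n^c)\\
&=\frac{(\theta a)^{k-1}e^{-\theta b}}{(k-1)!}\int_B\vartheta_n+o(1),
\end{align*}
uniformly in $B$. Take $B=\{\rho_n>q_{k:n}\}\cap(a,b]$ and sum over the intervals of a partition of $(0,T]$. Let $n\to\infty$ and then let the mesh tend to zero. This gives $\int_0^T(\rho_n-q_{k:n})^+\to0$. As $\rho_n\le\rho/\theta$, the same holds with $T=\infty$. Since $\int\rho_n\to1$ by (\ref{weak}),
\[
\|q_{k:n}-\rho_n\|_1=2\int(\rho_n-q_{k:n})^++1-\int\rho_n\to0 .\qedhere
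\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L4}}]
We may assume $0<w<n$. Put $s=w/n$ and $p(m)=P(\min_{1\le i\le m}U_i>s)$. This is nonincreasing in $m$. Discarding the middle third of $[1,3m]$ gives
\begin{equation}\label{rec}
p(3m)\le p(m)^2+\alpha(m).
\end{equation}
Choose $\tilde A(t)=KA(c_1t)$ such that $\alpha(m)\le\tilde A(m)$ for all $m\ge1$. By the definition of a rate and by (\ref{ei}), there is $L\ge1$ such that
\[
8\tilde A(t/3)^2\le\tilde A(t)\quad(t\ge L),\qquad P(W_m>L)\le\tfrac14\quad(m\ge L).
\]
Let $m_0=\lceil L/s\rceil$. Then $L\le m_0\le2Ln/w$ and $p(m_0)=P(W_{m_0}>m_0s)\le1/4$. We claim that
\[
p(3^jm_0)\le2^{-2^j-1}+2\tilde A(3^{j-1}m_0),\qquad j\ge0 .
\]
This holds for $j=0$. If it holds for $j$, then (\ref{rec}) gives
\[
p(3^{j+1}m_0)\le2^{-2^{j+1}-1}+8\tilde A(3^{j-1}m_0)^2+\tilde A(3^jm_0),
\]
so it holds for $j+1$.

If $w\ge2L$, then $m_0\le n$. Take the largest $j$ with $3^jm_0\le n$. Then $3^{j-1}m_0\ge n/9$ and $2^j\ge3^{j/2}\ge\sqrt{w/(6L)}$, so
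\[
P(W_n>w)=p(n)\le2^{-\sqrt{w/(6L)}}+2\tilde A(n/9).
\]
For $w<2L$ it suffices to enlarge $C$. This proves the case $k=1$.

In general, let $n'=\lfloor n/k\rfloor\ge n/(2k)$ and take $k$ disjoint intervals of length $n'$ in $[1,n]$. If $W_{k:n}>w$, one of them contains no index with $U_i\le s$. Hence $P(W_{k:n}>w)\le kP(W_{n'}>w/(2k))$, and the case $k=1$ applies.
\end{proof}

To cover Theorem \ref{T5} at the same time, we prove Theorem \ref{T2} and the implication (i)$\Rightarrow$(ii) of Theorem \ref{T4} whenever \emph{$k=1$ or $\theta=1$}. In these two proofs we write
\[
W=W_{k:n},\quad q=q_{k:n},\quad Y=X_{n-k+1:n},\quad g_*=|\tau'|\,\rho(\tau),\quad\Delta_n=\int\rho\,\Upsilon(\vartheta_n/\theta),
\]
with $g_*=0$ outside $\{0<G<1\}$. For $k=1$ we have $g_*=g_\theta$, and $\Delta_n$ is the defect. For $\theta=1$ we have $g_*=g^{(k)}$.

\begin{proof}[\textbf{Proof of Theorem \ref{T2} (a)}]
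For $0\le y\le1/\theta$ we have $0\le\Upsilon(y)\le y\log(1/\theta)-y+1$. As $\int\rho_n\to1$, this gives the bounds on $\Delta_n$.

The function $\tilde g_n(x)=na_nf(a_nx+b_n)\rho(n\Fb(a_nx+b_n))$ has integral at most $1$ and tends to $g_*$ on $\{0<G<1\}$. By Scheff\'e's lemma, it tends to $g_*$ in $L^1$. By (\ref{dens}), $\|g_{k:n}-\tilde g_n\|_1=\int_0^n|q-\rho|$. So Lemma \ref{L3} gives
\[
\|g_{k:n}-g_*\|_1=\int\rho\,|\vartheta_n/\theta-1|+o(1).
\]
Both $|y-1|$ and $\Upsilon(y)$ are continuous on $[0,1/\theta]$ and vanish only at $1$. Therefore this integral tends to zero if and only if $\Delta_n$ does.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2} (b)}]
Put
\[
A(t)=\min(1,1/t)\vee\sup_{m\ge1}\alpha(m)\min(1,m/t).
\]
Then $A$ is nonincreasing, $A(3t)\ge A(t)/3$ and $A(n)\ge\alpha(n)$. Also $A(t)\le t^{-1/2}\vee\alpha(\lceil\sqrt t\rceil)$ for $t\ge1$. So $A$ is a rate, the sequence mixes at this rate, and $A(cn)\log n\to0$ for each $c>0$. For $1<T<n$,
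\[
E[\log W;W>T]=P(W>T)\log T+\int_T^nP(W>w)\frac{dw}{w}.
\]
Using Lemma \ref{L4} here, and $q\le1$ near zero, we obtain
\begin{equation}\label{ui}
\lim_{T\to\infty}\limsup_{n\to\infty}E\big[1+|\log W|;\,W\notin[1/T,T]\big]=0 .
\end{equation}

We treat the two terms of (\ref{split}) in turn. Both $q$ and $\rho_n$ take values in $[0,1]$, where $y\log y$ is uniformly continuous. So Lemma \ref{L3} gives $\int_0^T|q\log q-\rho_n\log\rho_n|\to0$ for each $T$. For $0\le y\le1$ and $w\ge1$,
\[
0\le-y\log y\le2y\log w+w^{-2}.
\]
By (\ref{ui}) and $\rho_n\le\rho/\theta$, the contributions of $(T,\infty)$ to $H(q)$ and $H(\rho_n)$ therefore vanish as $n\to\infty$ and then $T\to\infty$. Thus $H(q)=H(\rho_n)+o(1)$. By (\ref{weak}), applied to $\rho\log\rho$ and to $\rho$,
\begin{equation}\label{Hq}
H(\rho_n)=-\int\rho_n\log\rho-\Delta_n+1-\int\rho_n=H(\rho)-\Delta_n+o(1).
\end{equation}

Next let $B_n=\{W>s_0n\}$. By Lemma \ref{L3}, $W$ converges in distribution to the law with pdf $\rho$. Lemma \ref{L2} and (\ref{ui}) then give $E[u_n(W);B_n^c]\to\int\rho u$. By Lemma \ref{L4}, $P(B_n)=o(1/\log n)$, while $\log(na_n)=O(\log n)$. Hence
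\[
E[|u_n(W)|;B_n]\le o(1)+E[|\log f(Y)|;B_n].
\]
Under (R1), we use that $\min(X_1,\dots,X_k)\le Y\le Q(s_0)$ on $B_n$. There
\[
|\log f(Y)|\le|\log J(s_0)|+\sum_{i=1}^k|\log f(X_i)|.
\]
The right side is a fixed integrable rv, so $E[|\log f(Y)|;B_n]\to0$. Under (R2), the rv $\zeta=|\log f(X_1)|$ has $Ee^{\delta\zeta}<\infty$, so $E[\zeta;\zeta>t]\le Ce^{-\delta t/2}$. Since $Y$ is one of $X_1,\dots,X_n$, the choice $t=(4/\delta)\log n$ gives
\[
E[|\log f(Y)|;B_n]\le tP(B_n)+nE[\zeta;\zeta>t]\to0 .
\]
In both cases $Eu_n(W)\to\int\rho u$. The substitution $w=\tau(x)$ and (\ref{tau}) give $H(g_*)=H(\rho)-\int\rho u$. Now (\ref{split}) and (\ref{Hq}) yield $H(g_{k:n})=H(g_*)-\Delta_n+o(1)$.
\end{proof}

In the counterexamples, $X_i$ is a fixed function of iid innovations at times $i,i-1,\dots$, so the sequence is stationary. Suppose that, outside an event of probability $\varepsilon$, the sequence $(X_i)_{i\ge n}$ agrees with one which depends only on innovations at positive times. Then
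\begin{equation}\label{couple}
\alpha(n)\le\varepsilon .
\end{equation}
Indeed, a future event $B'$ has a counterpart $B''$ independent of the past, and for a past event $B$ we have $|\mathrm{Cov}(1_B,1_{B'})|=|\mathrm{Cov}(1_B,1_{B'}-1_{B''})|\le\varepsilon$.

\medskip\noindent\textbf{Sequences with long quiet periods.}
Long constant stretches are a familiar source of counterexamples for sums, as in Doukhan, Massart and Rio (1994). The following version keeps the marginal $F$ and the extremal index $1$.

Take $\sigma\in(0,1)$ and, for $j\ge1$, integers $L_j\ge2$, weights $\pi_j>0$ and probability measures $\mu_j$ on $(0,\sigma)$. Assume that
\begin{equation}\label{data}
\sum_j\pi_j\le\tfrac12,\qquad\sum_j\pi_j\mu_j\le\mathrm{Leb},
\end{equation}
where $\mathrm{Leb}$ is Lebesgue measure on $(0,1)$. Let $(I_t)_{t\in\mathbb Z}$ be iid, with $P(I_t=j)=\pi_j/L_j$ for $j\ge1$ and $I_t=0$ otherwise. Say that $t$ \emph{covers} $i$ if $I_t\ge1$ and $t\le i<t+L_{I_t}$. The expected number of times which cover $i$ is $\sum_j\pi_j\le1/2$. If $i$ is covered, let $t(i)$ be the earliest time which covers it. Put
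\[
p_j=P(0\text{ is covered},\ I_{t(0)}=j)\le\pi_j,\qquad p_0=1-\sum_{j\ge1}p_j,\qquad\mu_0=\frac1{p_0}\Big(\mathrm{Leb}-\sum_{j\ge1}p_j\mu_j\Big).
\]
By (\ref{data}), $\mu_0$ is a probability measure. Let $Y_{t,j}$, for $t\in\mathbb Z$ and $j\ge0$, have law $\mu_j$ and be independent of each other and of $(I_t)$. Define
\[
(S_i,S_i')=\begin{cases}(Y_{t(i),I_{t(i)}},\ Y_{i,I_{t(i)}}),&i\text{ covered},\\ (Y_{i,0},\ Y_{i,0}),&\text{otherwise}.\end{cases}
\]
Thus $S$ repeats one value during a quiet period, while $S'$ draws fresh values. Both $S_i$ and $S'_i$ are uniform. So $X_i=F^{\leftarrow}(S_i)$ and $X_i'=F^{\leftarrow}(S_i')$ are stationary sequences with marginal $F$. They have three further properties.

First, if no $t\le0$ covers $n$, then no $t\le0$ covers any $i\ge n$. By (\ref{couple}), both sequences satisfy
\begin{equation}\label{mixq}
\alpha(n)\le\sum_{j:\,L_j>n}\pi_j .
\end{equation}

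Second, values above $\sigma$ occur only at uncovered times. If $N_n$ is the number of such times in $[1,n]$, then $N_n/n\to p_0$ almost surely by the ergodic theorem. So for both sequences and large $n$,
\[
P(W_n>w)=E\big(1-w/(np_0)\big)^{N_n}\to e^{-w}.
\]
Hence both belong to $\Sq(F,1)$.

Third, let $n_j=\lfloor L_j/2\rfloor$. Let $E_j$ be the event that $1$ is covered, $I_{t(1)}=j$, and $t(1)$ covers $n_j$. There are $L_j-n_j+1$ possible values $t$ of $t(1)$ on $E_j$. For each of them, the event that no earlier time covers $1$ is independent of $I_t$ and has probability at least $1/2$. Therefore
\begin{equation}\label{Ej}
\pi_j/4\le P(E_j)\le\pi_j .
\end{equation}
On $E_j$ we have $t(1)=\dots=t(n_j)$ and so $S_1=\dots=S_{n_j}$. Given $E_j$, this common value has law $\mu_j$.

\begin{proof}[\textbf{Proof of Theorem \ref{T3} (a)}]
Choose $\gamma>0$ and integers $L_j\ge2$ such that
\[
A_{L_j}\ge\gamma/\log L_j,\qquad L_{j+1}\ge L_j^2,\qquad\gamma/\log L_1\le1/2 .
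\]
Let $\pi_j=\gamma/(2\log L_j)$ and $\sigma=1-s_0/2$, and let every $\mu_j$ be uniform on $(0,\sigma)$. Then (\ref{data}) holds. If $j$ is the least index with $L_j>n$, then (\ref{mixq}) gives $\alpha(n)\le2\pi_j\le A_{L_j}\le A_n$. We show that the entropies of $M_n$ and $M_n'=X_1'\vee\ldots\vee X_n'$ stay apart along $(n_j)$.

Let $\eta(m)$ be the entropy of $F^{\leftarrow}(V)$, where $V$ is the maximum of $m$ independent uniform rvs on $(0,\sigma)$. As in (\ref{split}),
\[
\eta(m)=\log(\sigma/m)+1-1/m-E\log J(1-V).
\]
The function $\log J(1-v)$ is bounded on $[1-s_0,\sigma]$ and integrable on $(0,1-s_0)$. On the latter interval the pdf of $V$ is bounded uniformly in $m$. Hence $|\eta(m)+\log m|\le C$ for all $m\ge1$.

Let $n=n_j$ and $\Omega=\{\max_{1\le i\le n}S_i\le\sigma\}=\{\max_{1\le i\le n}S_i'\le\sigma\}$. Then $E_j\subset\Omega$, and $P(\Omega)\to0$ because $(W_n)$ is tight. Outside $\Omega$ we have $M_n=M_n'$. The maxima lie on different sides of $F^{\leftarrow}(\sigma)$ on $\Omega$ and on $\Omega^c$. So if $h$ and $h'$ are the pdfs of $M_n$ and $M_n'$ given $\Omega$, and $g_n'$ is the pdf of $(M_n'-b_n)/a_n$, then
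\[
H(g_n)-H(g_n')=P(\Omega)\big(H(h)-H(h')\big).
\]
Condition on $(I_t)$ and on the indicators of the events $\{Y_{i,0}\le\sigma\}$. These determine $\Omega$. The pdf of $\mu_0$ is constant on $(0,\sigma)$. So on $\Omega$, $\max S_i'$ is a maximum of $n$ independent uniform rvs on $(0,\sigma)$, and $\max S_i$ is a maximum of some number $N\le n$ of them, with $N=1$ on $E_j$. Thus $H(h')=\eta(n)$, and $H(h)\ge E[\eta(N)\mid\Omega]$ by concavity of entropy. By (\ref{Ej}),
\[
H(g_n)-H(g_n')\ge E[\log(n/N);\Omega]-2CP(\Omega)\ge\frac{\pi_j}{4}\log n_j-o(1)\to\frac\gamma8 .
\]
So at least one of the two sequences has the required properties.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3} (b)}]
Divide $(0,1]$ into the cells $C_j=(1/(j+1),1/j]$, $j\ge1$. Let $\Gamma_j$ be the leftmost subinterval of $C_j$ with length $\theta|C_j|$, and let $\Gamma=\bigcup_j\Gamma_j$. Then
\begin{equation}\label{Gam}
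|\Gamma\cap(0,s)|=\theta s+O(s^2).
\end{equation}
Fix $\lambda\in[0,1]$. At each time, independently, a new run starts with probability $\theta$. Each run independently selects the cell $C_j$ with probability $|C_j|$ and is of one of two types.
\begin{itemize}
\item With probability $1-\lambda$, its first value is uniform on $C_j$ and is repeated throughout the run.
\item With probability $\lambda$, its first value is uniform on $\Gamma_j$, and its later values are independent and uniform on $C_j\setminus\Gamma_j$.
\end{itemize}
Call the values $U_i$. A given time starts a run with probability $\theta$, independently of the cell and type of its run. Hence $U_i$ is uniform, and $X_i=Q(U_i)$ has df $F$. By (\ref{couple}), $\alpha(n)\le(1-\theta)^n$.

Let $W_n'$ be the minimum of $nU_t$ over the starting times $t\in[1,n]$, with $\min\emptyset=\infty$. The rvs equal to $U_t$ at starting times and to $\infty$ at other times are iid. On $(0,1)$ their law has density $v=\lambda1_\Gamma+(1-\lambda)\theta$. So on $(0,n)$ the law of $W_n'$ has density
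\[
v(w/n)\Big(1-\int_0^{w/n}v\Big)^{n-1}=v(w/n)e^{-\theta w}+o(1),
\]
uniformly for bounded $w$, by (\ref{Gam}).

The first value of a run is its smallest. So if $W_n\ne W_n'$, then $W_n<W_n'$ and $W_n$ is attained in the run containing time $1$. Then $U_1$ lies in the same cell as $W_n/n$, and $nU_1\le2W_n$. Hence $P(W_n\ne W_n',\,W_n\le T)\le2T/n$, and
\[
\int_0^T|q_n(w)-v(w/n)e^{-\theta w}|\,dw\to0\qquad\text{for each }T.
\]
With (\ref{Gam}), this shows that the extremal index is $\theta$. Lemma \ref{L3} now gives $\int_0^T|\vartheta_n(w)-v(w/n)|\,dw\to0$. Using (\ref{Gam}) again,
\[
\Delta_n\to\theta\,\Upsilon(\lambda/\theta+1-\lambda)+(1-\theta)\,\Upsilon(1-\lambda).
\]
The limit is continuous in $\lambda$. It equals $0$ at $\lambda=0$ and $\log(1/\theta)$ at $\lambda=1$, so it takes the value $\Delta$. The limit of $H(g_n)$ follows from Theorem \ref{T2} (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
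(i)$\Rightarrow$(ii). We again allow $k=1$ or $\theta=1$. As $A$ is monotone, (i) gives $\alpha(n)\log n\to0$. So $H(g_{k:n})=H(g_*)-\Delta_n+o(1)$, and it remains to show that $-\int g_{k:n}\log g_*\to H(g_*)$. By (\ref{tau}),
\begin{equation}\label{logg}
-\log g_*=\text{constant}-(\xi+k)\log\tau+\theta\tau\qquad\text{on }\{0<\tau<\infty\}.
\end{equation}
The rv $T_n=\tau((Y-b_n)/a_n)=\varphi_n(W)$ converges in distribution to the law with pdf $\rho$, which is the law of $\tau$ under $g_*$. Since $|\log T_n|\le T_n+\log^-T_n$, it suffices to prove that $\log^-T_n$ and $T_n$ are uniformly integrable for large $n$.

For $w\ge1$ we have $\varphi_n(w)\ge\varphi_n(1)\to1$. For $w<1$, (\ref{potter}) gives $\log^-\varphi_n(w)\le Cw^{-1/4}$. As $q\le1$, $E(\log^-T_n)^2$ is bounded.

Take $c$ from Lemma \ref{L4} and define $w_n$ by $e^{-c\sqrt{w_n}}=A(cn)$. By (\ref{growth}), $w_n\le s_0n$ for large $n$. For $w\le w_n$, Lemma \ref{L4} gives $P(W>w)\le Ce^{-c\sqrt w}$. By (\ref{potter}) and the monotonicity of $\varphi_n$,
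\[
E[T_n^2;W\le w_n]\le C\sum_{j\ge0}\exp\big(C(j+1)^{1/4}-c\sqrt j\big)<\infty .
\]
Also $P(W>w_n)\le CA(cn)$ and $Y\ge\min(X_1,\dots,X_k)$. So (\ref{HL}) gives
\[
E[T_n;W>w_n]\le\sum_{i=1}^kE\Big[\tau\Big(\frac{X_i-b_n}{a_n}\Big);W>w_n\Big]\le CR_n(A(cn))\to0 .
\]
This proves (ii).

(ii)$\Rightarrow$(iii). If $\theta=1$, then $\Delta_n\to0$ by Theorem \ref{T2} (a).

(iii)$\Rightarrow$(i). Here $k=\theta=1$. We first draw two consequences of $D(g_n\|g)\to0$. Let $y=\tau+|\log\tau|$. Under $g$, $\tau$ is standard exponential, so $\int ge^{y/2}<\infty$. Theorem \ref{A4} with $h=\frac12y1_{\{y>K\}}$ gives
\begin{equation}\label{nec}
\lim_{K\to\infty}\limsup_{n\to\infty}\int_{\{y>K\}}y\,g_n=0 .
\end{equation}
By (\ref{logg}), (\ref{nec}) and weak convergence, $-\int g_n\log g\to H(g)$. Hence also $H(g_n)\to H(g)$.

If $A(n)\log n\not\to0$, the sequence of Theorem \ref{T3} (a) therefore violates (iii).

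Suppose instead that, for some $c,\gamma>0$, we have $R_n(A(cn))>\gamma$ for infinitely many $n$. Choose $n_1<n_2<\cdots$ among these $n$ so sparsely that the numbers $\varepsilon_j=A(cn_j)$ satisfy
\[
\varepsilon_1\le\frac12,\qquad\varepsilon_{j+1}\le\frac{\varepsilon_j}2,\qquad\int_{\varepsilon_{j+1}}^{\varepsilon_j}\tau\Big(\frac{F^{\leftarrow}(s)-b_{n_j}}{a_{n_j}}\Big)ds>\gamma .
\]
This is possible by monotone convergence. Take $\sigma=1/2$, $L_j=2n_j$, $\pi_j=\varepsilon_j/2$, and $\mu_j$ uniform on $(\varepsilon_{j+1},\varepsilon_j)$. Then (\ref{data}) holds. By (\ref{mixq}), the resulting sequence $(X_i)\in\Sq(F,1)$ has $\alpha(n)\le A(cn/2)$, so it mixes at rate $A$. By (\ref{Ej}) and the statement after it,
\[
E[T_{n_j};E_j]\ge\frac{\pi_j}{4}\cdot\frac{\gamma}{\varepsilon_j}=\frac\gamma8,\qquad P(E_j)\to0 .
\]
So (\ref{nec}) fails, and this sequence violates (iii).

For the last assertion, note that $R_n(\varepsilon)\le\varepsilon\,\tau((l(F)-b_n)/a_n)$. In the Fr\'echet and Weibull cases, the logarithm of the last factor is $O(\log n)$, since $a_n=n^{\xi+o(1)}$. In the Gumbel case it equals $\log\varphi_n(s_0n)+(Q(s_0)-l(F))/a_n$, which is $O(n^{1/4})$ by Lemma \ref{L2}. So for $A(t)=\exp(-t^{1/3})$,
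\[
R_n(A(cn))\le\exp\big(O(n^{1/4})-(cn)^{1/3}\big)\to0,
\]
and (i) holds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T5}}]
The proofs of Theorem \ref{T2} and of (i)$\Rightarrow$(ii) in Theorem \ref{T4} include the case $\theta=1$ with arbitrary $k$. There $g_*=g^{(k)}$ and $0\le\limsup_n\Delta_n\le\log1=0$. This gives (a), (b) and (c).
\end{proof}

\appendix
\section{Results used in this article}\label{app}

For a pdf $f$ which is positive near $r(F)$, the von Mises conditions for $\Phi_\beta$, $\Psi_\beta$ and $\Lambda$ are, respectively,
\[
\frac{xf(x)}{\Fb(x)}\to\beta,\qquad\frac{(r(F)-x)f(x)}{\Fb(x)}\to\beta,\qquad\frac{f(x)\int_x^{r(F)}\Fb(t)\,dt}{\Fb(x)^2}\to1\qquad(x\uparrow r(F)),
\]
with $r(F)=\infty$ in the first and $r(F)<\infty$ in the second.

\begin{thm}[Resnick, 1987, Propositions 1.15--1.17]\label{A1}
If $F\in\D(G)$ has a pdf which is positive and nonincreasing near $r(F)$, then the von Mises condition for $G$ holds.
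\end{thm}

\begin{thm}[de Haan and Resnick, 1982; Resnick, 1987, Proposition 2.5]\label{A2}
Under (\ref{doa}) and the von Mises condition for $G$,
\[
na_nf(a_nx+b_n)F^{n-1}(a_nx+b_n)\to g(x)
\]
locally uniformly on $\{0<G<1\}$.
\end{thm}

By convergence of types, this does not depend on the choice of constants in (\ref{doa}).

\begin{thm}[Potter's bounds; Resnick, 1987, Proposition 0.8]\label{A3}
If $h$ is regularly varying at $0$ with index $\nu$, then for each $\epsilon>0$ there is $s_0>0$ such that
\[
\Big|\log\frac{h(s)}{h(s')}-\nu\log\frac s{s'}\Big|\le\epsilon+\epsilon\Big|\log\frac s{s'}\Big|,\qquad0<s,s'\le s_0 .
\]
\end{thm}

\begin{thm}[Donsker and Varadhan, 1975]\label{A4}
For pdfs $p,\tilde p$ and measurable $h\ge0$,
\[
\int hp\le D(p\|\tilde p)+\log\int e^h\tilde p .
\]
\end{thm}

\end{document}
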